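# Beyond Successive Omniscience: Exponential Gains from Nonlinear Discussion for Private Group Keys in Pairwise Independent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local omniscience in a group of users yields a secret key for that group, and successive omniscience serves several groups in turn. We ask whether this is the best way to give several groups private keys, each hidden from the coalition of all users outside its group. We study the pairwise independent network, where linear discussion is optimal for one group. For overlapping groups, we show that linear discussion can lose a factor exponential in the number of users. For every $\epsilon>0$, there is a weighted network with $6k+2$ users in which $2^k$ groups simultaneously obtain keys of rate $1-\epsilon$, while every linear protocol has sum-rate at most $1$. The worst-case gain over linear protocols is exactly $q$ for $q$ groups. On simple graphs with $m$ users and unit weights, it lies between $\Omega(m/\log m)$ and $m-1$.

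These results come from networks in which one unit-rate link is a bridge of every group. If the cuts that the groups form at this link are nested, the groups must share its rate. If the cuts pairwise cross, each group approaches the full rate as the other link rates grow. When the nesting relation is transitive, the limiting capacity region is exactly its chain polytope.

## I. Introduction

In communication for omniscience (CO) [1], the users in a finite set $V$ observe parts of a random source and broadcast until all of them know the whole source. Successive omniscience (SO) [2] reaches this state through local omniscience in smaller groups. Ding, Sadeghi and Rakotoarivelo [3] showed how to compute a nested sequence of such groups that keeps the total rate minimal. They closed by raising the use of codes other than random linear ones.

CO was introduced to generate secret keys: the part of the source that the broadcasts do not reveal can be hashed into a key. In the same way, local omniscience in a group $A$ gives a *private key*, hidden from the users outside $A$ [1]. In the pairwise independent network (PIN), pairs of users share independent random bits. There, linear codes attain omniscience at the optimal rate [4], and packing spanning trees attains the private key capacity of any one group [5].

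Much less is known when several groups need keys at once. Ye and Narayan [6] raised the problem of generating private keys for arbitrary subsets. Their three-user case, with one common key and one private key, was completed by Zhang, Lai, Liang and Wang [7]. Lai and Ho [8] related multiple keys to multicommodity flow. Chan, Mukherjee, Kashyap and Zhou [9] asked which collections of group keys a hypergraphical source can be converted into.

The natural approach in a PIN is to divide the bits of each link among the groups and serve the groups in turn. One might also mix the stages by linear network coding. We show that both approaches can be exponentially far from capacity.

### A. Contributions

We study *bottleneck networks*, in which a unit-rate link $st$ is a bridge of every group. Removing it splits each group $A$ into a side $S_A\ni s$ and a side $T_A\ni t$. Two groups $A$ and $B$ *cross* if $S_A\cap T_B$ and $S_B\cap T_A$ are both nonempty. Theorem III.2 has three parts.

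1. Linear protocols have sum-rate at most $1$.
2. Groups whose cuts are nested have sum-rate at most $1$ under every protocol. This includes nested groups, as in SO.
3. Any number of pairwise crossing groups simultaneously attain rate $1-\epsilon$ each, if the other links have large enough rates.

When the nesting relation is transitive, these bounds determine the capacity region in the limit of large rates on the other links (Corollary III.3).

We then bound the worst-case gain of nonlinear discussion over all PINs (Proposition II.1 and Theorem V.1). It is exactly $q$ for $q$ groups and is $2^{\Theta(m)}$ for $m$ users. On simple graphs with unit weights, it is linear in $m$ up to a logarithmic factor.

Nonlinear codes are known to beat linear ones in directed network coding [10], with polynomial gaps in index coding [11]. Here the network is undirected and public discussion is free. Our protocol combines three known ideas:

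- the convexity argument of Behrend [12], brought to multiparty communication by Chandra, Furst and Lipton [13];
- masks that cancel only on equal inputs, as in conditional disclosure of secrets [14];
- Chaum's zero-sum masks [15].

The new step is an exhaustive search in which wrong guesses reveal almost nothing to any coalition of outsiders, and the right guess reveals only a few inner products.

### B. Organization

Section II gives the model. Section III states the results on bottleneck networks, and Section IV presents the nonlinear protocol. Section V bounds the worst-case gain. The longer proofs are in the appendices.

## II. System Model

A PIN is a graph $G=(V,E)$ with positive integer weights $w_e$. At block length $n$, link $e$ carries $nw_e$ independent uniform bits, seen by its two endpoints. Let $\mathsf Z_i$ consist of the bits on the links of user $i$ and finitely many private uniform bits. Write $\mathsf Z_X=(\mathsf Z_i:i\in X)$. Logarithms are to base $2$.

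In a protocol, the users broadcast in a fixed order for finitely many rounds. Each broadcast, possibly blank, is a function of the sender's $\mathsf Z_i$ and the earlier broadcasts. The transcript is $\mathsf F$. All users follow the protocol.

Let $\mathcal A$ be a family of subsets of $V$, called *groups*, each with at least two users. A nonnegative vector $(R_A:A\in\mathcal A)$ is *achievable* if the following holds for every $\epsilon>0$ and all large $n$. There are a protocol and keys $\mathsf K_A\in\mathcal K_A$, which are functions of $\mathsf Z_V$, such that for every $A\in\mathcal A$:

- $\log|\mathcal K_A|\ge n(R_A-\epsilon)$;
- each $i\in A$ recovers $\mathsf K_A$ from $(\mathsf Z_i,\mathsf F)$ with error probability at most $\epsilon$;
- the key is private:

$$H\big(\mathsf K_A\mid \mathsf F,\ \mathsf Z_{V\setminus A},\ (\mathsf K_B:B\ne A)\big)\ge\log|\mathcal K_A|-\epsilon. \tag{1}$$

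The *capacity region* $\mathscr C$ is the set of achievable vectors.

A protocol is *linear* if its broadcasts, keys and key estimates are linear over $\mathbb F_2$. This allows interaction, any block length and codes over extension fields. It covers every SO schedule carried out with such codes and linear hashing. Let $\mathscr C_{\rm lin}$ be the region achieved by linear protocols. Both regions are convex by time sharing. The *gain* of the network is

$$\Gamma=\min\{g\ge1:\mathscr C\subseteq g\,\mathscr C_{\rm lin}\}.$$

A user *spreads* a string in a connected set $X$ by passing it along a spanning tree of the induced graph $G[X]$, with a one-time pad of fresh bits on each link. To anyone who sees none of these pads, the broadcasts are uniform and independent of everything else.

### A. Keys from Local Omniscience

For a single group $A$, the private key capacity is [1], [5]

$$C_A=\min_{\mathcal P}\frac{w(\text{links of }G[A]\text{ joining different blocks of }\mathcal P)}{|\mathcal P|-1}, \tag{2}$$

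where $\mathcal P$ ranges over the partitions of $A$ into at least two blocks. This equals the total weight of $G[A]$ minus its minimum sum-rate for omniscience. It is achieved by packing spanning trees, which is a linear protocol [5].

**Proposition II.1.** *In a PIN with $q$ groups and largest weighted degree $\Delta\ge1$, we have $\Gamma\le\min\{q,\Delta\}$.*

*Proof:* Let $R\in\mathscr C$. Since $R_A\le C_A$ for each $A$, time sharing gives $R/q\in\mathscr C_{\rm lin}$.

The keys of the groups containing user $i$ together form a secret key between $i$ and $V\setminus\{i\}$. The rate of such a key is at most the mutual information per time slot between the two sides [16]. Hence $\sum_{A\ni i}R_A\le\Delta$.

If $R_A>0$, then $G[A]$ is connected by (2). Let one member of each such group spread a uniform string of rate $R_A/\Delta$ in $A$. Every link carries rate at most $1$, so $R/\Delta\in\mathscr C_{\rm lin}$. ∎

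## III. Bottleneck Networks

A PIN with a family $\mathcal A$ is a *bottleneck network* if it has a link $st$ of weight $1$ such that every $G[A]$, $A\in\mathcal A$, is connected and has $st$ as a bridge. Let $S_A\ni s$ and $T_A\ni t$ be the two components of $G[A]-st$. By (2), each group alone has capacity $1$.

If $st$ is the only scarce link of a PIN, these are the only groups that compete for it. Any other group either has capacity zero or is connected without it.

### A. Nested and Crossing Groups

Write $A\preceq B$ if $S_A\cap T_B=\emptyset$. Thus $A$ and $B$ cross exactly when neither $A\preceq B$ nor $B\preceq A$.

- A *chain* is a subfamily that can be ordered as $A_1,\dots,A_r$ with $A_i\preceq A_j$ for all $i\le j$.
- An *antichain* is a subfamily of pairwise crossing groups.

If $A\subseteq B$, then $S_A\subseteq S_B$, and so $A\preceq B$. Nested groups therefore form a chain.

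**Example III.1.** Take the cycle $s,h_1,u,h_2,t,h_3,v,h_4$ and add the link $st$. Call $h_1,h_3$ *relays of type 0* and $h_2,h_4$ *relays of type 1*. Let $A_\theta$ consist of $s,t,u,v$ and the relays of type $\theta$. Then

$$S_{A_0}=\{s,h_1,u\},\quad T_{A_0}=\{t,h_3,v\},$$
$$S_{A_1}=\{s,h_4,v\},\quad T_{A_1}=\{t,h_2,u\}.$$

The two groups cross, because $u$ and $v$ change sides.

**Theorem III.2.** *In every bottleneck network:*

*(a) $\mathscr C_{\rm lin}=\{R\ge0:\sum_{A\in\mathcal A}R_A\le1\}$.*

*(b) Every $R\in\mathscr C$ satisfies $\sum_{A\in\mathcal B}R_A\le1$ for every chain $\mathcal B$.*

*(c) Let $\mathcal B$ be an antichain of $q$ groups and let $0<\epsilon<1$. If all links other than $st$ have weight at least a constant $W(q,\epsilon)$, then all groups in $\mathcal B$ can simultaneously attain rate $1-\epsilon$.*

Parts (a) and (b) are proved in Appendices A and B, and part (c) in Section IV.

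### B. The Limiting Capacity Region

Fix the graph and the groups. Let $\mathscr C_\infty$ be the closure of the union of the regions $\mathscr C$ over all weights on the links other than $st$.

**Corollary III.3.** *In every bottleneck network, $(1,\dots,1)\in\mathscr C_\infty$ if and only if the groups pairwise cross. If $\preceq$ is transitive, then*

$$\mathscr C_\infty=\Big\{R\ge0:\ \sum_{A\in\mathcal B}R_A\le1\ \text{ for every chain }\mathcal B\Big\}, \tag{3}$$

*and the largest sum-rate in $\mathscr C_\infty$ is the size of a largest antichain.*

*Proof:* Two groups that do not cross form a chain. So the first claim, and the inclusion $\subseteq$ in (3), follow from Theorem III.2.

Suppose that $\preceq$ is transitive and that $R$ satisfies the inequalities in (3). Break ties between equivalent groups by a fixed order. This gives a partial order with the same comparable pairs. Let $y_A\le1$ be the largest total rate of a chain whose top element is $A$. Assign to $A$ the time interval $(y_A-R_A,\,y_A]\subseteq(0,1]$.

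If $A$ is below $B$, then $y_B\ge y_A+R_B$, so their intervals are disjoint. The groups active at any time therefore form an antichain. Thus $R$ is a convex combination of indicator vectors of antichains, and each of these lies in $\mathscr C_\infty$ by Theorem III.2(c). ∎

The region (3) is Stanley's chain polytope [17], and its decomposition into antichains is classical. Here the decomposition is a multi-stage schedule: comparable groups are served successively, and crossing groups may be served at the same time.

**Remark III.4.** Transitivity always holds for two groups. It also holds if every user who changes sides between two groups belongs to all groups. Indeed, suppose that $A\preceq B\preceq C$ and $u\in S_A\cap T_C$. Then $u$ would belong to $B$, but it can lie in neither $T_B$ nor $S_B$.

**Example III.5.** In Example III.1, $\mathscr C_\infty=[0,1]^2$, whereas linear protocols satisfy $R_{A_0}+R_{A_1}\le1$.

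Every finite partial order can occur. Represent it by inclusion among subsets $X$ of a user set $M$. For each $X$, add one relay joined to $\{s\}\cup X$ and one joined to $\{t\}\cup(M\setminus X)$. Let $A_X$ consist of $M\cup\{s,t\}$ and these two relays. Then $A_X\preceq A_Y$ if and only if $X\subseteq Y$.

## IV. Key Splitting for Crossing Groups

Let $A_1,\dots,A_q$ be an antichain, with sides $S_j$ and $T_j$. We assume $q\ge2$, since a single group can simply spread a key. For each ordered pair $j\ne l$, fix a user

$$u_{jl}\in S_j\cap T_l.$$

Users $s$ and $t$ will independently split one string from their common link into additive shares $a_1,\dots,a_q$ and $b_1,\dots,b_q$. Side $S_j$ receives $a_j$ and side $T_j$ receives $b_j$. Group $A_j$ then agrees on $a_j$ as soon as the difference $d_j=a_j-b_j$ is public.

Publishing the differences is harmless, because they are determined by the shares of any $q-1$ groups and a few carries. The difficulty is that the users must compute them without exposing the shares. They do so by testing all candidates.

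### A. The Protocol

Fix an integer $D\ge1$, and set

$$L=2^D,\qquad \mathbb B=\{0,\dots,L-1\}^D,\qquad \tau=qD(D+1).$$

Let $\mathcal X$ be the set of tuples $x=(x_1,\dots,x_q)$ of integer vectors in $(-L,L)^D$. Then $|\mathcal X|\le2^\tau$. Write $\|x\|^2=\sum_j\|x_j\|^2$.

A *label* is a vector of $q$ integers in $(-2DL^2,2DL^2)$. It can be described with at most $q\log(4DL^2)\le4qD$ bits. A *word* is an element of $\mathbb F_2^\tau$.

---

**Algorithm 1: Key Splitting**

**Input:** $D^2$ bits of the link $st$, read as a uniform vector $U\in\mathbb B$.

**Output:** for each $j$, a vector $a_j$ known to all of $A_j$.

1. User $s$ draws $a_1,\dots,a_q\in\mathbb B$ uniformly subject to $\sum_ja_j\equiv U\pmod L$. User $t$ independently draws $b_1,\dots,b_q$ in the same way. They spread $a_j$ in $S_j$ and $b_j$ in $T_j$.

2. They broadcast the carries $c_s,c_t\in\{0,\dots,q-1\}^D$, defined by $\sum_ja_j=U+Lc_s$ and $\sum_jb_j=U+Lc_t$.

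3. List the $x\in\mathcal X$ with $\sum_jx_j=L(c_s-c_t)$ in order of nonincreasing $\|x\|$, with ties broken by a fixed rule. For each $x$ in turn:

   (i) The users in $S_j$ and in $T_j$ compute, respectively, the labels
   $$\alpha_j=\big(\langle x_i,a_j\rangle\big)_{i=1}^q,\qquad \beta_j=\big(\langle x_i,b_j+x_j\rangle\big)_{i=1}^q.$$

   (ii) For all $j\ne l$, user $s$ spreads in $S_j$ a fresh uniformly random function $\rho_{jl}$ from labels to words. User $t$ likewise spreads a function $\sigma_{jl}$ in $T_j$.

   (iii) Every user starts with the zero word. Each link other than $st$ supplies a fresh word, which both endpoints add. Then, for every ordered pair $j\ne l$:
   - $s$ adds $\rho_{jl}(\alpha_l)$;
   - $t$ adds $\sigma_{lj}(\beta_j)$;
   - $u_{jl}$ adds $\rho_{jl}(\beta_l)+\sigma_{lj}(\alpha_j)$.

   Every user broadcasts the resulting word.

   (iv) If these words sum to zero, $s$ and $t$ broadcast all their labels. If moreover $\alpha_j=\beta_j$ for every $j$, the algorithm stops, and the users in $T_j$ output $b_j+x_j$.

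---

User $u_{jl}$ can perform step (iii) because it lies in both $S_j$ and $T_l$. This is where crossing is used.

The true difference $d=(a_j-b_j)_{j=1}^q$, taken over the integers, appears in the list in step 3.

**Lemma IV.1.** *If $x=d$, then $\alpha_j=\beta_j$ for all $j$. If $x$ precedes $d$ in the list, then $\alpha_j\ne\beta_j$ for at least two indices $j$.*

*Proof:* The $i$th entry of $\alpha_j-\beta_j$ is $\langle x_i,d_j-x_j\rangle$, which gives the first claim.

If $x$ precedes $d$, then $x\ne d$ and $\|d\|\le\|x\|$. Hence

$$\sum_j\langle x_j,d_j-x_j\rangle=\tfrac12\big(\|d\|^2-\|x\|^2-\|d-x\|^2\big)<0,$$

so some $\alpha_j-\beta_j$ is nonzero. Since $\sum_jd_j=\sum_jx_j$, we also have $\sum_j(\alpha_j-\beta_j)=0$. A second difference must therefore be nonzero. ∎

So whichever group we consider, a wrong guess produces a mismatch in some *other* group. That mismatch hides the test from the outsiders of the first group.

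### B. Agreement and Privacy

**Lemma IV.2.** *Algorithm 1 stops at $x=d$, so all users in $A_j$ learn $a_j$. For every $j$,*

$$H\big(a_j\mid\mathsf F,\ \mathsf Z_{V\setminus A_j},\ (a_l:l\ne j)\big)\ge D^2-10qD.$$

*Each link other than $st$ supplies at most $2^{O(qD^2)}$ bits.*

The proof is in Appendix C.

We now use privacy amplification in its standard form [18], [19]. Let $(X_i,E_i)$ be i.i.d. on a finite alphabet and let $r<H(X|E)$. Then a two-universal hash of $X^N$ to at most $Nr$ bits is, jointly with $E^N$ and the public seed, within total variation distance $2^{-\Omega(N)}$ of an independent uniform string.

**Corollary IV.3.** *For $q\ge2$ and $0<\epsilon<1$, there is $W(q,\epsilon)=2^{O(q^3/\epsilon^2)}$ with the following property. For all large $n$, an antichain of $q$ groups can agree without error on keys of $\lceil(1-\epsilon)n\rceil$ bits each. The protocol uses at most $n$ bits of $st$ and $W(q,\epsilon)\,n$ bits of each other link. Each key is within distance $2^{-\Omega(n)}$ of being uniform and independent of the conditioning variables in (1).*

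*Proof:* Take $D=\lceil20q/\epsilon\rceil$ and run Algorithm 1 independently $\lfloor n/D^2\rfloor$ times. By Lemma IV.2, each run leaves $a_j$ with conditional entropy at least $(1-\epsilon/2)D^2$. Each group hashes its outputs with its own public seed. The keys of the other groups are functions of their shares and seeds, so privacy amplification applies. ∎

The keys have $O(n)$ bits, so an exponentially small distance implies (1) by continuity of entropy. This proves Theorem III.2(c).

## V. The Size of the Gain

Let $G_k$ consist of $k$ copies of the cycle in Example III.1, sharing only $s$ and $t$, together with one link $st$ of weight $1$. It has $6k+2$ users.

For $\pi\in\{0,1\}^k$, let $A_\pi$ contain all non-relay users and, in the $j$th cycle, the relays of type $\pi_j$. This is a bottleneck network. If $\pi_j\ne\pi'_j$, then the users $u,v$ of the $j$th cycle show that $A_\pi$ and $A_{\pi'}$ cross. By Theorem III.2, all $2^k$ groups attain rate $1-\epsilon$ for large enough weights, while linear protocols have sum-rate at most $1$.

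The weights required by this direct argument are very large. Splitting the key in stages makes them proportional to the gain.

**Theorem V.1.**

*(a) For all $q\ge2$ and $\epsilon>0$, some PIN with $q$ groups and $6\lceil\log q\rceil+2$ users has $\Gamma\ge q-\epsilon$.*

*(b) For each $1<\lambda<2$, there is a constant $c_\lambda$ with the following property. For every $k$, the network $G_k$ with weight $\lceil c_\lambda\lambda^k\rceil$ on all links other than $st$ has $\Gamma\ge\lambda^k$.*

*(c) For infinitely many $m$, some PIN on a simple graph with $m$ users and unit weights has $\Gamma=\Omega(m/\log m)$.*

Part (a) follows by keeping any $q$ groups of $G_{\lceil\log q\rceil}$. Parts (b) and (c) are proved in Appendix D.

By Proposition II.1, the supremum of $\Gamma$ over PINs with $q$ groups is therefore exactly $q$. Since $m$ users form at most $2^m$ groups, the supremum over PINs with $m$ users is $2^{\Theta(m)}$. Part (c) is within a logarithmic factor of the upper bound $\Gamma\le\Delta\le m-1$.

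## VI. Conclusion

In a bottleneck network, serving the groups one after another is optimal when their cuts are nested. When the cuts cross and the other links are strong enough, the same scarce bits can serve all the groups at once. No linear protocol achieves this, and the resulting gap can be exponential in the number of users.

The constants in our protocol are far too large for practical use, and we have not determined the capacity region at general finite weights. The limiting region also remains open when $\preceq$ is not transitive. In that case, our two bounds have the form of the clique cover and acyclic subgraph bounds of index coding [20], for the digraph with an arc from $A$ to $B$ whenever $S_A\cap T_B\ne\emptyset$. It would be of interest to know how far this correspondence extends.

## Appendix A: Proof of Theorem III.2(a)

Each group alone attains rate $1$ by spreading a key, so time sharing achieves the stated region.

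For the converse, take a linear protocol with $\epsilon<1/2$, and let $\omega$ be the vector of all link bits and private bits. Distinct linear maps differ with probability at least $1/2$, so every key estimate is always correct. The conditional entropy in (1) is an integer, so it equals $k_A=\log|\mathcal K_A|$. Hence there is a subspace $M_A$ of dimension $k_A$ on which $\mathsf K_A$ is injective, while $\mathsf F$, $\mathsf Z_{V\setminus A}$ and all the other keys vanish.

Let $N_i$ be the subspace of observations for which user $i$ broadcasts zero at every turn, given that all earlier broadcasts are zero. By induction over the broadcasts,

$$\mathsf F(\omega)=0\iff \mathsf Z_i(\omega)\in N_i\ \text{ for all }i. \tag{4}$$

Suppose that $\sum_Ak_A>n$. The link $st$ has $n$ bits, so there are vectors $\omega_A\in M_A$, not all zero, whose sum $\bar\omega$ vanishes on $st$.

Obtain $\omega'_A$ from $\omega_A$ by keeping only the bits on links inside $S_A$ and the private bits of $S_A$, with all other bits set to zero. Let $\omega^*=\sum_A\omega'_A$.

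The vector $\omega_A$ vanishes on every link that is not inside $A$, and $st$ is the only link between $S_A$ and $T_A$. Therefore

$$\mathsf Z_s(\omega^*)=\mathsf Z_s(\bar\omega),\qquad \mathsf Z_t(\omega^*)=0,$$

$$\mathsf Z_i(\omega^*)=\sum_{A:\,i\in S_A}\mathsf Z_i(\omega_A)\quad\text{for } i\ne s,t.$$

By (4), $\mathsf F(\omega^*)=0$. On input $\omega^*$, user $t$ outputs zero for every key. User $s$ outputs $\mathsf K_A(\bar\omega)=\mathsf K_A(\omega_A)$ for group $A$. The two outputs agree, so every $\omega_A$ is zero, a contradiction. ∎

## Appendix B: Proof of Theorem III.2(b)

We use a potential that public discussion cannot increase, in the manner of [21].

Let $A_1,\dots,A_r$ be a chain, with keys $\mathsf K_1,\dots,\mathsf K_r$. Put

$$V_j=S_{A_1}\cup\dots\cup S_{A_j}\quad(1\le j\le r),\qquad V_0=\emptyset,\qquad V_{r+1}=V.$$

The chain condition gives $V_j\cap A_j=S_{A_j}$.

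Let $Y_j$ be the bits on the links other than $st$ that have exactly one endpoint in $V_j$. For $1\le j\le r$, none of these links lies inside $A_j$. Hence $Y_j$ is a function of $\mathsf Z_{V\setminus A_j}$.

For $0\le j\le r$, let $B_j=(\mathsf Z_{V_{j+1}\setminus V_j},Y_j,Y_{j+1})$. Then $B_0$ contains $\mathsf Z_s$ and $B_r$ contains $\mathsf Z_t$. Also, both $B_{j-1}$ and $B_j$ contain $Y_j$. For a random variable $C$, define

$$\Phi(C)=\sum_{j=0}^rH(B_j|C)-\sum_{j=1}^rH(Y_j|C)-H(\mathsf Z_V|C).$$

We have $\Phi(C)\ge0$, because

$$\sum_{j=0}^rH(B_j|Y_j,C)\ge\sum_{j=0}^rH(B_j|B_0,\dots,B_{j-1},C)=H(\mathsf Z_V|C).$$

A bit that is not on $st$ occurs in exactly one more of the $B_j$ than of the $Y_j$. A bit on $st$ occurs only in $B_0$ and $B_r$. Thus $\Phi(C)=n$ when $C$ is constant. Finally, for any $M$,

$$\Phi(C)-\Phi(C,M)=\sum_{j=0}^rI(M;B_j|C)-\sum_{j=1}^rI(M;Y_j|C)-I(M;\mathsf Z_V|C). \tag{5}$$

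*Broadcasts.* Let $C$ be the transcript so far, and let $M$ be the next broadcast, sent by a user in $V_{i+1}\setminus V_i$. Then $I(M;B_i|C)=H(M|C)=I(M;\mathsf Z_V|C)$. In (5), bound the term of $Y_j$ by that of $B_{j-1}$ for $j\le i$, and by that of $B_j$ for $j>i$. This shows that (5) is nonnegative. Hence $\Phi(\mathsf F)\le n$.

*Keys.* Let $C=(\mathsf F,\mathsf K_1,\dots,\mathsf K_{i-1})$ and $M=\mathsf K_i$. Now bound the term of $Y_j$ by that of $B_j$ for $j<i$, and by that of $B_{j-1}$ for $j>i$. Then (5) is at least

$$I(\mathsf K_i;B_0|C)+I(\mathsf K_i;B_r|C)-I(\mathsf K_i;Y_i|C)-H(\mathsf K_i|C).$$

By Fano's inequality, each of the first two terms is at least $H(\mathsf K_i|C)-1-\epsilon\log|\mathcal K_i|$. By (1), $I(\mathsf K_i;Y_i|C)\le\epsilon$ and $H(\mathsf K_i|C)\ge\log|\mathcal K_i|-\epsilon$.

Summing over $i$ and using $\Phi\ge0$, we obtain

$$n\ge\Phi(\mathsf F)\ge\sum_{i=1}^r\big[(1-2\epsilon)\log|\mathcal K_i|-2-2\epsilon\big].$$

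Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$. ∎

## Appendix C: Proof of Lemma IV.2

*Agreement and cost.* By Lemma IV.1, the algorithm cannot stop before reaching $d$. At $x=d$, every term in step (iii) is added twice, so the words sum to zero and the algorithm stops.

There are at most $2^\tau$ tests, and each random function has a table of at most $2^{4qD}\tau$ bits. Each link carries at most $q$ shares, and at most $q^2$ tables and one word per test. This gives the stated cost.

*Side information.* By symmetry, it suffices to consider $A_1$. Let $\Theta$ consist of:

- $\mathsf Z_{V\setminus A_1}$ and the carries $c_s,c_t$;
- the shares $a_j,b_j$ for $j\ne1$;
- the functions $\rho_{jl},\sigma_{jl}$ with $j\ne1$, drawn in advance for all tests;
- the pads used for spreading the shares and functions of the groups $A_j$, $j\ne1$.

The variable $\Theta$ determines $d_j$ for $j\ne1$. It therefore determines $d_1=L(c_s-c_t)-\sum_{j\ne1}d_j$, and so the sequence of tests that are run. It also determines the spreading broadcasts for $j\ne1$.

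The spreading broadcasts for $A_1$ use pads on links inside $A_1$ that serve no other purpose. They are independent of everything else considered below and can be ignored.

The shares $(a_j,b_j)_{j\ne1}$ are independent of $U$. Hence $a_1$ is uniform given all of $\Theta$ except the carries, and

$$H(a_1|\Theta)\ge D^2-2D\log q. \tag{6}$$

In each test, $\Theta$ determines $\alpha_j$ and $\beta_j$ for $j\ne1$, as well as $\alpha_1-\beta_1$. Given $\Theta$, the labels of one test thus have entropy at most $4qD$.

If $u_{jl}\notin A_1$, then $j\ne1$ and $l\ne1$. So the words of all users outside $A_1$ are functions of $\Theta$.

From now on, fix the value of $\Theta$.

*A test with $x\ne d$.* By Lemma IV.1, there is $j\ne1$ with $\alpha_j\ne\beta_j$. The function $\rho_{1j}$ is evaluated only by $s$, at $\alpha_j$, and by $u_{1j}$, at $\beta_j$. So the value $\rho_{1j}(\alpha_j)$ occurs only in the word of $s$. Likewise, $\sigma_{1j}(\beta_j)$ occurs only in the word of $t$.

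Take spanning trees of $S_1$ and $T_1$, rooted at $s$ and $t$. The fresh words on their links, together with the two values just named, are $|A_1|$ independent uniform words that are not part of $\Theta$. With all other variables fixed, they are in bijection with the words broadcast by $A_1$, as one sees by solving from the leaves to the roots.

The words of $A_1$ are therefore uniform and independent of $a_1$ and the earlier tests. In particular, the sum of all words is zero with probability $2^{-\tau}$. The labels are broadcast only in that event. This test thus adds at most $2^{-\tau}\cdot4qD$ bits of information about $a_1$.

*The test with $x=d$.* The labels add at most $4qD$ bits. Given the labels and $\Theta$, the words depend only on the fresh randomness of this test, so they add nothing more.

There are at most $2^\tau$ tests. By the chain rule, $I(a_1;\mathsf F|\Theta)\le8qD$. Together with (6), this gives

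$$H(a_1|\Theta,\mathsf F)\ge D^2-2D\log q-8qD\ge D^2-10qD.\qquad∎$$

## Appendix D: Proof of Theorem V.1(b) and (c)

By Theorem III.2(a), the gain of a bottleneck network is at least any achievable sum-rate.

*Part (b).* Let $W=W(2,1-\lambda/2)$. Put $n_0=n$ and $n_{j+1}=\lceil\lambda n_j/2\rceil$. For every binary string $\pi$ of length $j\le k$, we construct an $n_j$-bit key $\mathsf K_\pi$ known to $s$ and $t$.

The key of the empty string consists of the bits of $st$. In stage $j+1$, for each $\pi$ of length $j$, run the protocol of Corollary IV.3 on the $(j+1)$th cycle. Use the two groups of Example III.1, the key $\mathsf K_\pi$ in place of the bits of $st$, and fresh bits elsewhere. Call the outputs $\mathsf K_{\pi0}$ and $\mathsf K_{\pi1}$.

For $\pi$ of length $j$, let $E_\pi$ consist of:

- the transcript of the first $j$ stages;
- the bits used so far that are seen by the relays of type $1-\pi_i$ in cycle $i$, for $i\le j$;
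- all the other keys of stage $j$.

Let $\delta_j$ be the largest, over such $\pi$, of the total variation distance between the law of $(\mathsf K_\pi,E_\pi)$ and the product of the uniform law with the law of $E_\pi$. Then $\delta_0=0$.

Fix $\pi$ and $\theta\in\{0,1\}$. Everything in the runs on the other keys of stage $j$ is generated from those keys and fresh bits. It can therefore be appended to $E_\pi$ without increasing the distance.

If $\mathsf K_\pi$ were exactly uniform and independent of this enlarged variable, the whole run on $\mathsf K_\pi$ would be independent of it. Corollary IV.3 would then give distance $2^{-\Omega(n)}$ for $(\mathsf K_{\pi\theta},E_{\pi\theta})$. Passing to the true law changes the joint law and the law of $E_{\pi\theta}$ by at most $\delta_j$ each. Hence

$$\delta_{j+1}\le2\delta_j+2^{-\Omega(n)}.$$

Since $k$ is fixed, $\delta_k=2^{-\Omega(n)}$.

Finally, for each $\pi\in\{0,1\}^k$, users $s$ and $t$ spread $\mathsf K_\pi$ on their sides of $A_\pi$, using fresh bits. The outsiders of any one group learn from this at most the keys of the other groups. So (1) holds, and every group attains rate $(\lambda/2)^k$.

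The sum-rate is $\lambda^k$. Each link other than $st$ supplies at most $(W+1)\lambda^kn+O(1)$ bits, so $c_\lambda=W+2$ suffices.

*Part (c).* Take $\lambda=3/2$ and $w=\lceil c_\lambda\lambda^k\rceil$. Replace each link $yz\ne st$ of $G_k$ by a clique of $2w$ new users, each joined to both $y$ and $z$. Give all links weight $1$. Put the new users in exactly those groups that contain both $y$ and $z$. The result is a bottleneck network on a simple graph.

Let $w$ of the new users each broadcast the XOR of the strings on their links to $y$ and $z$. Then $y$ and $z$ share $nw$ uniform bits, which replace the original link. If a group contains $y$ and $z$, these bits are hidden from its outsiders. For any other group, the outsiders already saw the original link. So the protocol of part (b) can be run with the same privacy.

It remains to give the new users their keys. A clique on $2w$ vertices has $w$ edge-disjoint spanning trees. Attach each tree to $y$ by one of the $w$ unused links from the clique to $y$. Through these trees, $y$ can spread keys of total rate up to $w>\lambda^k$. Each key travels only on links inside its own group, so privacy is preserved.

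The new network has $m=6k+2+16kw=\Theta(k\lambda^k)$ users and gain at least $\lambda^k=\Omega(m/\log m)$. ∎
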